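# Improved Error Exponent Bounds for Concatenated Polar Coding Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent $E_\lambda$ achieved by $\lambda$ polarization steps, long typical random linear outer codes and successive decoding is studied for binary memoryless symmetric (BMS) channels. Goldin and Burshtein bounded it from below in terms of the capacity $I$ alone. A new recursive bound of this type is derived. It is strictly larger for every $\lambda\ge1$ and every rate $0<R<I<1$. For fixed $I$ and $R$ it equals $2^{-\lambda/2+O(\sqrt\lambda)}$, whereas the earlier bound is $O(2^{-\lambda}\lambda\log\lambda)$. For $R\le(1-\eta)I$, it is within a factor depending only on $\eta$ of the infimum of $E_\lambda$ over BMS channels of capacity $I$. A closed-form bound is also obtained. On every BMS channel and at every rate below capacity, $E_\lambda$ is at least $c(2/3)^\lambda$ times the larger of the random coding and expurgated exponents, where $c>0$ is an absolute constant. The base $2/3$ in this uniform bound cannot be increased.

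## I. Introduction

The polarization transform [1] can serve as the inner code of an interleaved concatenation [2]–[4]. After $\lambda$ polarization steps, each of the $2^\lambda$ sub-channels is protected by its own outer code of length $N_1$, and the outer codes are decoded one after another. The total length is $N=2^\lambda N_1$, but only codes of length $N_1$ have to be decoded. The price is a smaller error exponent.

Goldin and Burshtein [5] derived the exponent $E_\lambda(W,R)$ that the scheme achieves over a BMS channel $W$ as $N_1\to\infty$, with typical random linear outer codes and the best rate split. Their Theorem 1 states that $E_\lambda(W,R)\ge\hat E_\lambda(I(W),R)$, where $\hat E_\lambda$ is computed recursively from the capacity. The recursion follows the capacities of the sub-channels, and then replaces each sub-channel by a binary symmetric channel (BSC). This replacement is justified by the extremality theorem of Guillén i Fàbregas, Land and Martinez [6]; see also [7].

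In this work we improve that theorem in three ways.

1. Theorem 1 gives a recursive bound $\tilde E_\lambda(I,R)$ that also depends only on the capacity. It exceeds $\hat E_\lambda(I,R)$ whenever $\lambda\ge1$ and $0<R<I<1$. It rests on identifying the worst channel with a given capacity and Bhattacharyya parameter.
2. Theorem 2 shows that the scheme retains a fraction $c(2/3)^\lambda$ of the exponent at $\lambda=0$, uniformly over channels and rates below capacity, and that no larger base has this property. It also gives the fraction $2^{-\lambda}$ with no constant. The latter was proved in [5] only for $\lambda=1$, without expurgation, and under a condition on the rate.
3. Theorem 3 shows that, outside a window next to capacity, no capacity-only bound on $E_\lambda$ exceeds $\tilde E_\lambda$ by more than a constant factor.

Two channel parameters were tracked jointly for LDPC codes in [8]. The order $2^{-\lambda/2}$ is expected from the rate of polarization [9], [10]. For a fixed channel, [10] locates the quantiles of $\log\log(1/Z)$ among the sub-channels to within $o(\sqrt\lambda)$. Theorem 3 requires an error that is bounded uniformly in the channel and the rate. Trade-offs between error probability and gap to capacity for plain polar codes appear in [11], [12]. Our proofs use one result of [11] and the inequality of Alsan and Telatar [13].

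As in [5], the rate split may depend on the channel. Our upper bounds concern the achievable exponent $E_\lambda$. They are not converses for other outer codes or decoders.

Section II recalls the facts we need. Section III derives the recursive bound. Section IV treats the dependence on $\lambda$. Section V compares the new bound with the earlier one, and Section VI concludes.

## II. Background on Polar Codes and Error Exponents

Logarithms are to base 2 and exponents are measured in bits, so they are those of [5] divided by $\ln2$. We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$, and $A\asymp B$ if also $B\lesssim A$. We set $x^+=\max(x,0)$. The variable $S_n$ is binomial with parameters $n$ and $1/2$.

All channels are BMS with capacity in $(0,1)$. Such a channel is equivalent to a BSC whose crossover probability $P\in[0,1/2]$ is random and known to the receiver. Let $h$ be the binary entropy function and $\zeta(p)=2\sqrt{p(1-p)}$. The capacity, the Bhattacharyya parameter and the Bhattacharyya distance are
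$$I=1-\mathbb E\,h(P),\qquad Z=\mathbb E\,\zeta(P),\qquad \ell=\log(1/Z).$$
Let $\mathrm{BSC}_I$ be the BSC of capacity $I$, and let $z_B(I)$ and $\ell_B(I)$ be its values of $Z$ and $\ell$. By [6],
$$1-I\le Z\le z_B(I).\tag{1}$$
One polarization step produces channels $W^-$ and $W^+$ that satisfy [1], [14]
$$I(W^\pm)=I\pm\epsilon,\qquad \epsilon_l(I)\le\epsilon\le\epsilon_h(I),\tag{2}$$
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.\tag{3}$$
Here $\epsilon_h(I)=I(1-I)$, and $\epsilon_l(I)=h(2p(1-p))-h(p)$ with $h(p)=1-I$. If $W$ is a BSC, then so is $W^-$, and the lower bounds in (2) and (3) are attained. The sub-channels after $\lambda$ steps are denoted by $W_i$, $0\le i<2^\lambda$.

For $s\ge1$ put $\alpha=s/(1+s)$ and $g_s(p)=(p^\alpha+(1-p)^\alpha)^{1/\alpha}$. Define
$$J(W,s)=\begin{cases}1-\log(1+Z^s),&0\le s\le1,\\ 1-s\log\mathbb E\,g_s(P),&s\ge1.\end{cases}\tag{4}$$
The two expressions agree at $s=1$. With $\rho=1/s$, the ratio $J(W,s)/s$ is Gallager's random coding function for $s\ge1$ and his expurgated function for $s\le1$ [15]. The former is nondecreasing in $\rho$ and at most $\rho I$. Together with $1+Z^s\ge2Z^{s/2}$, this gives
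$$0\le J(W,s)\le\min(I,\ s\ell/2).\tag{5}$$

The larger of the random coding and expurgated exponents at rate $R>0$ is
$$E(W,R)=\sup_{s>0}\frac{J(W,s)-R}{s}.$$
It is positive for $R<I$. A code of rate zero makes no errors, so we set $E(W,0)=\infty$. The exponent of the concatenated scheme is [5]
$$E_\lambda(W,R)=2^{-\lambda}\max_{(R_i)}\ \min_iE(W_i,R_i),\tag{6}$$
where the rates $R_i\in[0,1]$ have average $R$. The bound of [5] is defined by $\hat E_0(I,R)=E(\mathrm{BSC}_I,R)$ and
$$\hat E_\lambda(I,R)=\frac12\min_{\epsilon\in[\epsilon_l(I),\epsilon_h(I)]}\max_{R_1\in\mathcal B}\min\left[\hat E_{\lambda-1}(I-\epsilon,R_1),\ \hat E_{\lambda-1}(I+\epsilon,2R-R_1)\right],\tag{7}$$
with $\mathcal B=[(2R-1)^+,\min(1,2R)]$.

We use two further published results. Alsan and Telatar [13] proved that
$$J(W^-,s)+J(W^+,s)\ge2J(W,s)\qquad(s\ge1).$$
Mondelli, Hassani and Urbanke [11, Theorem 2 and Section III-C] constructed, with a rigorous computer-assisted verification, a function $f:(0,1)\to(0,1]$ that is bounded away from zero on compact sets and satisfies
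$$\frac{f(z^2)+f(z')}2\le\gamma_0f(z)\qquad\text{for all } z\in(0,1),\ z'\in\left[z\sqrt{2-z^2},\,2z-z^2\right],\tag{8}$$
where $\gamma_0=2^{-1/4.714}<0.864$. We only need that $\gamma_0<\gamma$, where $\gamma=\sqrt3/2$.

## III. Bounds on the Error Exponent

It is convenient to fix a common target exponent for the outer codes and compute the rate that each can carry. This is the equal-exponent design rule of multilevel coding [16], also discussed in [5]. For $t>0$ define
$$r(W,t)=\max_{s\ge0}\,[J(W,s)-st],\qquad r_\lambda(W,t)=2^{-\lambda}\sum_ir(W_i,t).\tag{9}$$
The maximum may be restricted to $s\le1/t$, so $r$ is continuous and nonincreasing in $t$. By (5), $0\le r(W,t)\le I$, and $r(W,t)=0$ for $t\ge\ell/2$.

**Lemma 1.** *For $t>0$, we have $2^\lambda E_\lambda(W,R)\ge t$ if and only if $r_\lambda(W,t)\ge R$.*

*Proof.* For $R>0$, the ratio $(J(W,s)-R)/s$ tends to $-\infty$ as $s\to0$ and to $0$ as $s\to\infty$. A positive supremum is therefore attained. Hence $E(W,R)\ge t$ is equivalent to $r(W,t)\ge R$, and this also holds at $R=0$. Rates $R_i\in[0,r(W_i,t)]$ with average $R$ exist exactly when $r_\lambda(W,t)\ge R$. ∎

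**Lemma 2.** *On $[0,1/2]$ we have $\zeta^2\le h\le\zeta$. On $(0,1/2)$ the ratio $h/\zeta$ has a positive derivative and increases from 0 to 1. Moreover, $z_B(I)^2<z_B(2I-I^2)$ for $0<I<1$.*

The proof is in Appendix A. Together with (1), the lemma gives, for every channel,
$$1-Z\le I\le1-Z^2,\qquad\text{and hence}\qquad I\asymp\min(1,\ell).\tag{10}$$

Call $(I,z)$ a *state* if $0<I<1$ and $1-I\le z\le z_B(I)$. By Lemma 2, each state determines unique $p\in(0,1/2]$ and $q\in(0,1]$ with
$$q\,h(p)=1-I,\qquad q\,\zeta(p)=z,$$
and these depend continuously on the state. Let $M_{I,z}$ be the channel with $P=p$ with probability $q$, and $P=0$ otherwise. It is an erasure channel at $z=1-I$ and equals $\mathrm{BSC}_I$ at $z=z_B(I)$. The next lemma shows that it is the worst channel for its state, at all rates simultaneously.

**Lemma 3.** *Let $(I,z)$ be a state, and suppose that $I(W)=I$ and $Z(W)\le z$. Then $J(W,s)\ge J(M_{I,z},s)$ for every $s>0$. The inequality is strict if $Z(W)<z$.*

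The proof is in Appendix B.

We now define the new recursion. At a state $(I,z)$, call $\epsilon$ *admissible* if
$$\max\left[\epsilon_l(I),\,1-I-z^2\right]\le\epsilon\le\epsilon_h(I).\tag{11}$$
The value $\epsilon_h(I)$ is always admissible, because $z\ge1-I$. The two children of the state are $(I+\epsilon,z^2)$ and $(I-\epsilon,z^-)$, where
$$z^-=\min\left[2z-z^2,\ z_B(I-\epsilon)\right].$$
Both children are states. For the first, (11) and Lemma 2 give $1-I-\epsilon\le z^2<z_B(I+\epsilon)$. For the second, use (1) and $1-I+\epsilon\le1-I^2\le2z-z^2$.

Set $\tilde E_0(I,z,R)=E(M_{I,z},R)$ and
$$\tilde E_\lambda(I,z,R)=\frac12\inf_{\epsilon\text{ admissible}}\ \max_{R_1\in\mathcal B}\min\left[\tilde E_{\lambda-1}(I-\epsilon,z^-,R_1),\ \tilde E_{\lambda-1}(I+\epsilon,z^2,2R-R_1)\right].\tag{12}$$
Finally, let $\tilde E_\lambda(I,R)=\tilde E_\lambda(I,z_B(I),R)$.

**Theorem 1.** *For every BMS channel $W$ of capacity $I\in(0,1)$, every $0<R<I$ and every $\lambda\ge1$,*
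$$E_\lambda(W,R)\ \ge\ \tilde E_\lambda(I,R)\ >\ \hat E_\lambda(I,R).$$

*Proof.* An *admissible tree* $T$ is a complete binary tree of depth $\lambda$, with root $(I,z_B(I))$, obtained by choosing an admissible $\epsilon$ at each internal node. Attach the channel $M_{I',z'}$ to each node $(I',z')$. Let $r_T(t)$ be the average of $r(\cdot,t)$ over the leaves. Applying the argument of Lemma 1 at each level of (12) gives
$$2^\lambda\tilde E_\lambda(I,R)\ge t\iff r_T(t)\ge R\ \text{ for every admissible }T.\tag{13}$$
The same statement holds for (7), with all choices $\epsilon\in[\epsilon_l,\epsilon_h]$ allowed and with BSCs at the leaves.

For the first inequality, choose at each node the value of $\epsilon$ of the corresponding sub-channel $V$ of $W$. We claim that each node $(I',z')$ then has $I(V)=I'$ and $Z(V)\le z'$. This holds at the root by (1). If it holds at a node, then $1-I'-\epsilon\le Z(V^+)\le z'^2$, so $\epsilon$ is admissible. It then holds at both children by (1)–(3). Lemma 3 gives $r_\lambda(W,t)\ge r_T(t)$ for this tree. Lemma 1 and (13) yield the first inequality.

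For the second, let $t=2^\lambda\hat E_\lambda(I,R)$. All possible leaf capacities $I'$ lie in a compact subset of $(0,1)$, so $t<\infty$. On that subset $r(\mathrm{BSC}_{I'},t')\uparrow I'$ as $t'\downarrow0$, uniformly by Dini's theorem. The leaf capacities average to $I>R$, so $t>0$.

Let $T$ be admissible. Its choices are allowed in (7), so the average of $r(\mathrm{BSC}_{I'},t)$ over its leaves is at least $R$. Some term of this average is positive. Since $r(\mathrm{BSC}_{I'},t)$ is nondecreasing in $I'$, some leaf that is a plus child has a positive term. At that leaf $z'<z_B(I')$, and the maximizing $s$ for the BSC is positive.

Now apply Lemma 3 to the channel $M_{I',z'}$ and the state $(I',z_B(I'))$. It gives $r(M_{I',z'},t)\ge r(\mathrm{BSC}_{I'},t)$ at every leaf, strictly at the leaf just found. Thus $r_T(t)>R$. The admissible trees form a compact set and $r_T(t)$ is jointly continuous in $(T,t)$. Hence some $t''>t$ has $r_T(t'')\ge R$ for all $T$, and (13) completes the proof. ∎

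## IV. Dependence on the Number of Polarization Steps

### A. The gap to capacity

Define the gaps $\Delta(W,t)=I-r(W,t)$ and $\Delta_\lambda(W,t)=I-r_\lambda(W,t)$. Put $u(\ell)=\min(\ell,1/\ell)^{1/2}$ and, for $x>0$,
$$\bar h(x)=h(\min(x,1/2))=\min_{\sigma\ge0}\left[\log(1+2^{-\sigma})+\sigma x\right].\tag{14}$$
With $\bar h(0)=0$, this function is concave and nondecreasing. In particular, $\bar h(Kx)\le K\bar h(x)$ for $K\ge1$.

**Lemma 4.** *For every channel $W$ and every $t>0$, the following hold.*

(a) $\Delta(W,t)\lesssim\sqrt{Zt}+\bar h(t/\ell)$.

(b) $\Delta(W,t)\lesssim u(\ell)\sqrt t\asymp I\sqrt{t/\ell}$.

(c) *If $I\le1/2$, then $\Delta(W,t)\gtrsim\min(I,\sqrt{It})$. If $I\ge1/2$, then $\Delta(W,t)\gtrsim\min(1,\sqrt{(1-I)t})+\bar h(t/\ell)$.*

(d) *If $t\le\ell/2$ and $0<\theta\le1$, then $\Delta(W,\theta t)\lesssim\sqrt\theta\,\Delta(W,t)$.*

The proof is in Appendix C.

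A *polarization tree* is a complete binary tree of channels in which the parameters of each node and its children satisfy (2) and (3). The sub-channels of $W$ form such a tree. So does every admissible tree, because
$$z_B(I-\epsilon)\ge z_B(I-\epsilon_l(I))=z_B(I)\sqrt{2-z_B(I)^2}\ge z\sqrt{2-z^2}.$$
Let $I_j,Z_j,\ell_j$ be the parameters at depth $j$ along a uniformly random path. Define $r_T$ as before. Since $I_j$ is a martingale, $\Delta_T=I_0-r_T$ is the average gap of the leaves. By (3), the children of a node satisfy
$$\ell^+=2\ell,\qquad \ell-1\le\ell^-\le\ell,\qquad \ell^-\asymp\ell^2\ \text{ when }\ell\le2.\tag{15}$$

**Lemma 5.** *Every polarization tree $T$ of depth $\lambda$ satisfies the following.*

(a) $\mathbb E\,u(\ell_j)\lesssim\gamma^ju(\ell_0)$ *for* $0\le j\le\lambda$.

(b) $\Delta_T((4/3)^\lambda t)\lesssim\sqrt{Z_0t}+\bar h(t/(1+\ell_0))$ *for all* $t>0$.

*Proof.* (a) By (15), the ratio $[u(\ell^-)+u(\ell^+)]/(2u(\ell))$ tends to $(1+2^{-1/2})/2$ as $\ell\to\infty$ and to $2^{-1/2}$ as $\ell\to0$. Both limits are uniform in the choice of $\ell^-$, and both are below $\gamma$. So the ratio is at most $\gamma$ outside a fixed compact interval $\mathcal K\subset(0,\infty)$.

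As in [11, Lemma 6], we add a multiple of $f$ to handle $\mathcal K$. Choose $C$ with $C(\gamma-\gamma_0)f(2^{-\ell})\ge1$ on $\mathcal K$, and let $u_1(\ell)=u(\ell)+Cf(2^{-\ell})$. By (8) and $u\le1$, the average of $u_1$ over the children is at most $\gamma u_1(\ell)$ at every node. Choose $C'\ge1$ with $C'u\ge u_1$ on $\mathcal K$. Then $\min(u_1,C'u)$ has the same contraction property and lies between $u$ and $C'u$. This proves (a). With Lemma 4(b), we obtain
$$\Delta_T(t)\lesssim\gamma^\lambda u(\ell_0)\sqrt t.\tag{16}$$

(b) Note that $4/3=\gamma^{-2}$. If $\ell_0<14$, the claim follows from (16). Otherwise let $\tau$ be the first $j$ with $\ell_j<14$, and $\tau=\infty$ if there is none. For $\ell\ge14$,
$$\frac{\sqrt{2Z}+Z}2\le\gamma\sqrt Z,\qquad \frac12\left[\frac1{2\ell-8}+\frac1{\ell-9}\right]\le\frac34\cdot\frac1{\ell-8}.$$
Thus $\gamma^{-j}\sqrt{Z_j}$ and $(4/3)^j/(\ell_j-8)$, stopped at $\tau$, are positive supermartingales. It follows that
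$$\mathbb E[\gamma^{-\tau};\tau\le\lambda]\lesssim\sqrt{Z_0},\qquad \mathbb E[\gamma^{-\lambda}\sqrt{Z_\lambda};\tau>\lambda]\le\sqrt{Z_0},\qquad \mathbb E\left[\frac{(4/3)^\lambda}{\ell_\lambda};\tau>\lambda\right]\lesssim\frac1{\ell_0}.$$
On $\{\tau\le\lambda\}$, apply (16) to the subtree reached at time $\tau$. Its gap at exponent $(4/3)^\lambda t$ is $\lesssim\gamma^{-\tau}\sqrt t$, so these paths contribute $\lesssim\sqrt{Z_0t}$. On $\{\tau>\lambda\}$, apply Lemma 4(a) at the leaf and Jensen's inequality to $\bar h$. These paths contribute $\lesssim\sqrt{Z_0t}+\bar h(t/\ell_0)$. ∎

At high capacity the rate of a tree has an explicit limit.

**Lemma 6.** *Fix $\lambda$ and $x>0$. As $\ell_0\to\infty$, we have $r_T(x\ell_0)\to1-\mathbb E\,\bar h(x2^{-S_\lambda})$, uniformly over polarization trees of depth $\lambda$.*

*Proof.* By (15), a leaf reached by $w$ plus steps has $\ell/\ell_0\to2^w$. When $t=x\ell_0>1$, the values $s\ge1$ make the bracket in (9) negative. Substituting $\sigma=s\ell$, the rate of the leaf is
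$$1-\min_{0\le\sigma\le\ell}\left[\log(1+2^{-\sigma})+\sigma t/\ell\right].$$
Since $t/\ell\to x2^{-w}>0$, the minimizer in (14) stays bounded. The constraint $\sigma\le\ell$ is therefore eventually inactive. ∎

For $0<R<1$, let $x_\lambda(R)$ be the unique solution of $\mathbb E\,\bar h(x2^{-S_\lambda})=1-R$. Lemmas 1 and 6 and (13) give
$$\lim_{I\to1}\frac{2^\lambda\tilde E_\lambda(I,R)}{\ell_B(I)}=\lim_{I\to1}\frac{2^\lambda E_\lambda(\mathrm{BSC}_I,R)}{\ell_B(I)}=x_\lambda(R).\tag{17}$$
In particular, for fixed $\lambda$ and $R$, the bound of Theorem 1 is asymptotically exact as $I\to1$.

### B. A closed-form bound for all rates

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every BMS channel $W$ of capacity $I\in(0,1)$, every $0<R<I$ and every $\lambda\ge0$,*
$$E_\lambda(W,R)\ \ge\ \max\left[2^{-\lambda},\,c\,(2/3)^\lambda\right]E(W,R)\ \ge\ c\,(2/3)^\lambda E(\mathrm{BSC}_I,R).$$
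*The base $2/3$ is the largest possible: for every $\lambda$,*
$$\inf_{0<R<I<1}\frac{E_\lambda(\mathrm{BSC}_I,R)}{E(\mathrm{BSC}_I,R)}\le(2/3)^\lambda.$$

*Proof.* We first extend the inequality of [13] to $0<s\le1$. Put $x=Z^s$. Concavity gives $(2-Z)^s\le2-x$, so $Z(W^-)^s\le2x-x^2$. Also,
$$(1+2x-x^2)(1+x^2)=(1+x)^2-x^2(1-x)^2\le(1+x)^2.$$
Hence $J(W^-,s)+J(W^+,s)\ge2J(W,s)$ for all $s\ge0$. Iterating,
$$\sum_i\left[I(W_i)-J(W_i,s)\right]\le2^\lambda\left[I-J(W,s)\right].\tag{18}$$
This gives $r_\lambda(W,t)\ge r(W,t)$, which proves the factor $2^{-\lambda}$. Each summand in (18) is nonnegative, so each is at most the right side. Adding $2^\lambda st$ and minimizing over $s$ gives
$$\Delta(W_i,2^\lambda t)\le2^\lambda\Delta(W,t)\qquad\text{for every }i.\tag{19}$$

The main step is to prove that, for all $t>0$,
$$\Delta_\lambda\left(W,(4/3)^\lambda t\right)\lesssim\Delta(W,t).\tag{20}$$
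If $I\le1/2$, this follows from (16), the bound $\Delta_\lambda\le I$, and Lemma 4(c).

Suppose that $I>1/2$. We classify the paths by their first plus step. Let $U_j$ be obtained from $W$ by $j$ minus steps, and let $V_j=U_j^+$. Then
$$\Delta_\lambda\left(W,(4/3)^\lambda t\right)=2^{-\lambda}\Delta\left(U_\lambda,(4/3)^\lambda t\right)+\sum_{j=0}^{\lambda-1}2^{-j-1}\Delta_{\lambda-j-1}\left(V_j,(4/3)^\lambda t\right).$$
By (19), the first term is at most $\Delta(W,t)$. By (2), (10) and (15),
$$Z(V_j)=Z(U_j)^2\le1-I(U_j)\le2^j(1-I),\qquad 1+\ell(V_j)\ge1+(\ell-j)^+\ge\frac{\ell}{1+j}.$$
Apply Lemma 5(b) to $V_j$, with $(4/3)^{j+1}t$ in place of $t$. The sum over $j$ is then at most a constant times
$$\sum_{j\ge0}2^{-j}\left[(8/3)^{j/2}\sqrt{(1-I)t}+(1+j)(4/3)^j\,\bar h(t/\ell)\right]\lesssim\sqrt{(1-I)t}+\bar h(t/\ell).$$
That sum is also at most 1, since every gap is. Lemma 4(c) now gives (20).

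Take $t=E(W,R)>0$. Then $r(W,t)\ge R>0$, so $t<\ell/2$ and $\Delta(W,t)\le I-R$. By (20) and Lemma 4(d), there is an absolute $K\ge1$ such that, for $0<c\le1$,
$$\Delta_\lambda\left(W,(4/3)^\lambda ct\right)\le K\sqrt c\,(I-R).$$
With $c=K^{-2}$, Lemma 1 gives $2^\lambda E_\lambda(W,R)\ge c(4/3)^\lambda E(W,R)$. Lemma 3 with $z=z_B(I)$ gives $E(W,R)\ge E(\mathrm{BSC}_I,R)$.

For the last claim, (17) shows that the ratio in the theorem tends to $2^{-\lambda}x_\lambda(R)/x_0(R)$ as $I\to1$. Now let $R\to1$. Both $x_\lambda$ and $x_0$ tend to zero, and $h(ax)/h(x)\to a$ as $x\to0$ for each $a>0$. Therefore
$$h(x_0)=\mathbb E\,h(x_\lambda2^{-S_\lambda})\sim(3/4)^\lambda h(x_\lambda).$$
The same limit and the monotonicity of $h$ give $x_\lambda/x_0\to(4/3)^\lambda$. ∎

### C. Tightness of the recursive bound

We next estimate $r_T$ from both sides, using only the root of the tree. A poor channel needs about $\log(1/\ell_0)$ plus steps to reach moderate quality, and we count these steps separately. Define
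$$m=\min\left(\lambda,\ \lfloor\log(1/\ell_0)\rfloor^+\right),\qquad n=\lambda-m,\qquad\ell_*=2^m\ell_0.\tag{21}$$
For integers $x$, let
$$G(x)=r_T(2^x\ell_*)/I_0,\qquad p_n(x)=\Pr(S_n=x),\qquad Q_n(x)=\Pr(S_n\ge x).$$
The function $G$ is nonincreasing.

**Lemma 7.** *There is an absolute integer $K$ such that every polarization tree satisfies the following.*

(a) $G(x)\ge1-K2^{-x/2}$, *and* $G(n)=0$.

(b) *If $n\ge1$ and $|x-n/2|\le n/100$, then $|G(x)-Q_n(x)|\le Kp_n(x)$.*

(c) *If $n\ge5$, then $G(x)\ge Q_n(x+K)/K$.*

(d) *If $n\ge1$, $0<a\le1$, and $Q_n(i+1)\le2^{-a}Q_n(i)$ for all $i\ge x$, then $G(x)\le K_aQ_n(x)$, where $K_a$ depends only on $a$.*

The proof is in Appendix D.

**Theorem 3.** *There are an absolute constant $b>0$ and, for each $\eta\in(0,1)$, a constant $C_\eta$ with the following property. Let $0<I<1$ and $\lambda\ge0$, and define $n$ by (21) with $\ell_0=\ell_B(I)$. Suppose that*
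$$0<R\le\left(1-\eta2^{-bn}\right)I,$$
*and let $k$ be the largest integer with $Q_n(k)\ge R/I$. Then*
$$C_\eta^{-1}\ell_B(I)\,2^{k-n}\le\tilde E_\lambda(I,R)\le\inf_{W:\,I(W)=I}E_\lambda(W,R)\le E_\lambda(\mathrm{BSC}_I,R)\le C_\eta\,\ell_B(I)\,2^{k-n}.$$

The condition includes all rates $0<R\le(1-\eta)I$.

*Proof.* The two middle inequalities follow from Theorem 1, or from Lemma 3 when $\lambda=0$. Both the admissible trees and the tree of sub-channels of $\mathrm{BSC}_I$ have root $\mathrm{BSC}_I$. Also, $2^{-\lambda}2^k\ell_*=\ell_B(I)2^{k-n}$. By Lemma 1 and (13), it suffices to find an integer $D'$, depending only on $\eta$, such that every polarization tree with this root satisfies
$$G(k-D')\ge R/I>G(k+1+D').\tag{22}$$
We use throughout that $Q_n(k)\ge R/I>Q_n(k+1)$.

First let $D\ge200$ be an integer, let $n\ge D(D+1)$, and suppose that $|k-n/2|\le n/D$. Lemma 7(b) applies at every $i$ with $|i-k|\le D+1$. In this window,
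$$\frac{p_n(i+1)}{p_n(i)}=\frac{n-i}{i+1}=1+O(1/D).$$
So the values $p_n(i)$ in the window agree up to a factor independent of $D$. Consequently,
$$Q_n(k-D)-Q_n(k)\gtrsim D\,p_n(k-D),\qquad Q_n(k+1)-Q_n(k+1+D)\gtrsim D\,p_n(k+1+D).$$
Fix an absolute $D$ so large that these differences exceed the errors in Lemma 7(b). Then (22) holds with $D'=D$.

Next suppose that $k>n/2+n/D$. Define $a$ by $2^{-a}=(D-1)/(D+1)$. For $i\ge n/2+n/(2D)$ we have $p_n(i+1)\le2^{-a}p_n(i)$, and hence $Q_n(i+1)\le2^{-a}Q_n(i)$. For integers $1\le j\le n/(2D)$, Lemma 7(c) and (d) give
$$G(k-j-K)\ge2^{aj}Q_n(k)/K,\qquad G(k+1+j)\le K_a2^{-aj}Q_n(k+1).$$
A sufficiently large absolute $j$ yields (22) whenever $n\ge2Dj$.

Set $b=D^{-2}$. Hoeffding's inequality gives $\Pr(S_n<n/2-n/D)\le e^{-2bn}$, which is at most $\eta2^{-bn}$ for large $n$. For such $n$, the assumption on $R$ forces $k\ge n/2-n/D$.

This proves (22) for all $n\ge n_0(\eta)$. For $n<n_0(\eta)$, we have $0\le k\le n<n_0(\eta)$ and $1-R/I\ge\eta2^{-bn_0(\eta)}$. Then (22) follows from Lemma 7(a). ∎

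## V. Comparison with the Earlier Bound

A plus step doubles $\ell$. The recursion (7) misses this gain, because it allows the capacity to evolve as if the channel were a BSC before every step.

**Lemma 8.** *For fixed $0<R<I<1$, we have $\hat E_\lambda(I,R)=O(2^{-\lambda}\lambda\log\lambda)$ as $\lambda\to\infty$. For fixed $\lambda$ and $R\in(0,1)$, we have $2^\lambda\hat E_\lambda(I,R)/\ell_B(I)\to x_0(R)$ as $I\to1$.*

*Proof.* Choose $\epsilon=\epsilon_l$ at every node of (7). At a node of capacity $1-h(p)$, put $L=\log(1/h(p))$. Two outputs of a BSC with the same input disagree with probability $2p(1-p)\ge p$, and then carry no information. So the plus child has capacity at most $1-p$. Also, $h(p)\le2p\log(1/p)$ and $p\ge h(p)^2/4$. Hence the values of $L$ at the children satisfy
$$L^+\le L+\log(4L+4),\qquad L^-\le L.$$
The increments of $\sqrt{L+1}$ are therefore bounded above, so $L=O(j^2)$ at depth $j$. Substituting this back gives $L=O(\lambda\log\lambda)$ at the leaves. By (1), a leaf has $\ell\le L$, so its rate is zero for $t\ge L/2$. This proves the first claim.

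As $I\to1$, we have $\ell_B(I)\sim\frac12\log(1/(1-I))$. For fixed $\lambda$, all the leaves of the above tree thus have $\ell\sim\ell_B(I)$. For any other choice of the values $\epsilon$, the quantity $L$ drops by at most 1 per step, so the leaves have $\ell\ge(1-o(1))\ell_B(I)$. The second claim follows from Lemma 6 at depth zero and the monotonicity of $r(\mathrm{BSC}_{I'},t)$ in $I'$. ∎

For fixed $I$ and $R$, Theorem 3 has $n=\lambda-O(1)$ and $k=\lambda/2+O(\sqrt\lambda)$. Therefore
$$\tilde E_\lambda(I,R)=2^{-\lambda/2+O(\sqrt\lambda)},\qquad \frac{\tilde E_\lambda(I,R)}{\hat E_\lambda(I,R)}\ge2^{\lambda/2-O(\sqrt\lambda)}.$$

There is also a substantial gain for small $\lambda$ at high capacity. By (17) and Lemma 8, the ratio $\tilde E_\lambda/\hat E_\lambda$ tends to $x_\lambda(R)/x_0(R)$ as $I\to1$. Table I gives rounded values at $R=1/2$, the rate plotted in [5].

**Table I.** Gain over the bound of [5] at $R=1/2$ as $I\to1$.

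| $\lambda$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x_\lambda(1/2)$ | 0.110 | 0.151 | 0.209 | 0.289 |
| $\lim\tilde E_\lambda/\hat E_\lambda$ | 1 | 1.38 | 1.90 | 2.62 |

## VI. Conclusion

Tracking the Bhattacharyya parameter together with the capacity strictly improves the bound of [5], for every $\lambda\ge1$ and every positive rate below capacity. The new bound is optimal up to a constant factor in the range of Theorem 3. Uniformly over all channels and rates, the smallest fraction of the exponent retained after $\lambda$ steps is of order $(2/3)^\lambda$. We did not evaluate the constants $c$, $b$ and $C_\eta$. Nor did we determine the exact infimum of $E_\lambda$ at a given capacity, or its order in the window excluded from Theorem 3.

## Appendix A: Proof of Lemma 2

Let $\theta=1-2p\in(0,1)$, so that $\zeta=\sqrt{1-\theta^2}$. Differentiation and expansion in powers of $\theta$ give
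$$\kappa:=\frac{d\ln h}{d\ln\zeta}=\frac{(1-\theta^2)\operatorname{artanh}\theta}{\theta\,h(p)\ln2}=\frac{\sum_{j\ge1}a_j(1-\theta^{2j})}{\sum_{j\ge1}b_j(1-\theta^{2j})},\qquad a_j=\frac2{4j^2-1},\quad b_j=\frac1{2j(2j-1)}.$$
The ratios $a_j/b_j=4j/(2j+1)$ increase strictly from $4/3$ towards 2. Thus $4/3<\kappa<2$. Since $h=\zeta=1$ at $p=1/2$, we get $\zeta^2\le h\le\zeta^{4/3}$ and the claims about $h/\zeta$.

The quotient
$$\frac{\sum_jja_jv^{2j-1}}{\sum_jjb_jv^{2j-1}}$$
is strictly increasing in $v\in(0,1)$. Indeed, it averages the increasing sequence $a_j/b_j$ with weights that shift to larger $j$ as $v$ grows. Now $\kappa$ is the average of this quotient over $v\in[\theta,1]$, weighted by its denominator. So $\kappa$ is strictly increasing in $\theta$.

It follows that $\ln h$ is a strictly concave function of $\ln\zeta$, and it vanishes at $\ln\zeta=0$. Hence the BSC with Bhattacharyya parameter $z_B(I)^2$ has $h(p)<(1-I)^2$. This is the last claim. ∎

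## Appendix B: Proof of Lemma 3

For $s\le1$ the claim is immediate from (4). Let $s>1$, so that $1/2<\alpha<1$, and let $p_0$ be the nonzero crossover probability of $M_{I,z}$. If $p_0=1/2$, then $Z(W)=z=1-I$. Lemma 2 then forces $P\in\{0,1/2\}$ almost surely, so $W$ is equivalent to $M_{I,z}$.

Assume that $p_0<1/2$. We use the tangent majorant method for moment problems [17]. Choose $c_1,c_2$ so that
$$d(p)=c_1h(p)+c_2\zeta(p)-(g_s(p)-1)$$
satisfies $d(p_0)=d'(p_0)=0$. This is possible because $(h/\zeta)'(p_0)\ne0$. We will show that $d\ge0$ and $c_2>0$.

Put $w=\frac12\ln\frac{1-p}p$ and $v=\sqrt{p(1-p)}=1/(2\cosh w)$. Direct differentiation gives
$$-v^3d''(p)=\frac{c_1v}{\ln2}+\frac{c_2}2-\omega(v),\qquad\omega(v)=(1-\alpha)(2\cosh\alpha w)^{1/\alpha-2}.$$
Here $\omega(0^+)=0$ and $\omega'(v)=(2\alpha-1)\,\omega(v)\tanh(\alpha w)/(v\tanh w)>0$. Moreover,
$$\frac{d}{dw}\ln\omega'(v)=\left[\tanh w-(2\alpha-1)\tanh\alpha w\right]+\left[\frac{2\alpha}{\sinh2\alpha w}-\frac2{\sinh2w}\right]>0.$$
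The second bracket is positive because $x/\sinh x$ is decreasing. Since $v$ decreases with $w$, the function $\omega$ is strictly concave. So $-v^3d''$ is strictly convex in $v$.

As $d(0)=d(p_0)=0$, the derivative $d'$ vanishes at some $p_1\in(0,p_0)$. It also vanishes at $p_0$ and, by symmetry, at $1/2$. Therefore $d''$ has a zero in $(p_1,p_0)$ and a zero in $(p_0,1/2)$. By the strict convexity these are its only zeros in $(0,1/2)$, and its signs are $-,+,-$. Hence $d'$ is positive on $(0,p_1)$, negative on $(p_1,p_0)$ and positive on $(p_0,1/2)$. This proves that $d\ge0$.

The line $c_1v/\ln2+c_2/2$ meets the strictly concave function $\omega$ at two positive points. It therefore lies strictly above $\omega$ at $v=0$, which gives $c_2>0$. Since $d$ vanishes at 0 and $p_0$,
$$\mathbb E_W\,g_s(P)-1\le c_1(1-I)+c_2Z(W)\le c_1(1-I)+c_2z=\mathbb E_{M_{I,z}}\,g_s(P)-1.$$
The second inequality is strict if $Z(W)<z$. ∎

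## Appendix C: Proof of Lemma 4

Write $H=1-I$ and $A(s)=I-J(W,s)$, so that $\Delta(W,t)=\min_{s\ge0}[A(s)+st]$. We first estimate $A$.

*The range $s\ge1$.* Given $P$, let $\iota$ equal $-\ln P$ with probability $P$, and $-\ln(1-P)$ otherwise. Then $X=\iota-H\ln2$ has mean zero, and $X\ge-1$. Put $\beta=1-\alpha=1/(1+s)$ and $\phi(x)=e^x-1-x$. Define
$$\mu=\mathbb E[e^{\beta X}\mid P]=2^{-\beta H}\left(P^\alpha+(1-P)^\alpha\right),\qquad\Phi=\mathbb E[\phi(\beta X)\mid P].$$
Then $2^{A(s)/s}=\mathbb E\,\mu^{1/\alpha}$ and $\mathbb E(\mu-1)=\mathbb E\,\Phi$. Also $\mu\le\sqrt2$, so $\Phi=\mu-1-\beta\,\mathbb E[X\mid P]\le1$. The bound $|e^x-1|\lesssim\phi(x)+\sqrt{\phi(x)}$ and Jensen's inequality give $(\mu-1)^2\lesssim\Phi$. As $1\le1/\alpha\le2$,
$$\frac{\mu-1}\alpha\le\mu^{1/\alpha}-1\le\frac{\mu-1}\alpha+(\mu-1)^2.$$
Taking expectations and using $0\le A(s)/s\le1$, we obtain
$$A(s)\asymp s\,\mathbb E\,\phi\!\left(\frac X{1+s}\right).$$

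The function $\phi(x)/x^2$ is positive and increasing. Hence $\phi(\theta x)\lesssim\theta^2\phi(x)$ and $\phi(x)\gtrsim x^2$ for $x\ge-1$ and $0<\theta\le1$. Furthermore, for $0<p\le1/2$,
$$p\ln\frac1p\cdot\ln\frac1{2p}\ \ge\ (1-p)\ln\frac1{1-p}\cdot\ln(2-2p),$$
because each of the two factors on the left dominates its counterpart on the right. This gives $\mathbb E\,\iota^2\ge\ln2\cdot\mathbb E\,\iota$, so $\mathbb EX^2\ge(\ln2)^2HI$. Finally, $A(1)=\log(1+Z)-H\lesssim\min(Z,I)$. We conclude that
$$A(s')\lesssim\frac s{s'}A(s),\qquad \frac{HI}s\lesssim A(s)\lesssim\frac{\min(Z,I)}s\qquad(1\le s\le s').\tag{23}$$

*The range $s\le1$.* Here $A(s)=\log(1+Z^s)-H$ is decreasing. If $I\ge1/2$, then $H\le Z\le2^{-1/2}$ by (10), so $\log(1+Z)\ge1.09H$. Since $Z^s=s^s(Z/s)^s$ and $s^s\gtrsim1$, we get
$$A(s)\gtrsim\log(1+Z^s)\gtrsim\min(1,Z/s)\qquad(I\ge1/2,\ 0\le s\le1),\tag{24}$$
where $Z/0=\infty$.

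(a) If $t\le Z$, take $s=\sqrt{Z/t}$ and use (23). Otherwise let $\sigma$ be the minimizer in (14) for $x=t/\ell$. If $\sigma\le\ell$, the choice $s=\sigma/\ell$ gives $\Delta\le\bar h(x)$. If $\sigma>\ell$, then $t\le\sigma x\le\bar h(x)$, and $s=1$ gives $\Delta\lesssim Z+t\le\sqrt{Zt}+\bar h(x)$.

(b) For $\ell\ge1$, use (a) with $Z\le1/\ell$ and $\bar h(x)\le2\sqrt x$. For $\ell<1$, take $s=\sqrt{I/t}$ if $t\le I$, and $s=0$ otherwise. This gives $\Delta\lesssim\sqrt{It}$. Now apply (10).

(c) If $I\le1/2$, then $A(s)\gtrsim I\min(1,1/s)$ for all $s$. If $I\ge1/2$, then $A(s)\gtrsim\min(1,H/s)$ for all $s$. The arithmetic–geometric mean inequality gives the two square-root bounds.

It remains to show that $A(s)+st\gtrsim\bar h(t/\ell)$ when $I\ge1/2$. For $s\le1$ this follows from (24) and (14). For $s\ge1$, (23) and (10) give
$$A(s)+st\gtrsim t+\sqrt{Ht}\ge t+Z\sqrt t.$$
If $t\ge Z^4$, taking $\sigma=4\ell$ in (14) gives $\bar h(t/\ell)\lesssim t$. If $t<Z^4$, then $\ell\ge1/2$ gives $\bar h(t/\ell)\lesssim t^{3/4}\le Z\sqrt t$.

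(d) If $I\le1/2$, then $t\lesssim I$, and the claim follows from (b) and (c). Let $I>1/2$, and let $s$ be a minimizer for $t$. If $s\ge1$, use $s/\sqrt\theta$ for $\theta t$ and apply (23). If $s<1$, then (24) and $Zt\le1$ give $\Delta(W,t)\gtrsim\sqrt{Zt}$, and (c) gives $\Delta(W,t)\gtrsim h(t/\ell)$. Apply (a) at $\theta t$. The claim follows because $h(x)\asymp x\log(1/x)$ on $(0,1/2]$, so that $h(\theta x)\lesssim\sqrt\theta\,h(x)$ there. ∎

## Appendix D: Proof of Lemma 7

For $j<m$ we have $\ell_j\le2^{j-m}$. By (15), for $0<a\le1$, the conditional mean of $\ell_{j+1}^a$ is at most $2^{a-1}(1+O(2^{a(j-m)}))\ell_j^a$. Multiplying these bounds gives
$$\mathbb E\,(\ell_m/\ell_*)^a\le K'_a\,2^{-m},\tag{25}$$
with $K'_a$ depending only on $a$. If $m\ge1$, then $\ell_m\le\ell_*\le1$ and $I_0\asymp2^{-m}\ell_*$. If $m=0$, then $u(\ell_0)\asymp I_0/\sqrt{\ell_*}$. In both cases, (25) with $a=1/2$ and Lemma 5(a) yield
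$$\mathbb E\,u(\ell_{m+j})\lesssim\gamma^jI_0/\sqrt{\ell_*}\qquad(0\le j\le n).\tag{26}$$
When $n\ge1$, we also have $\ell_*>1/2$ and $I_0\asymp2^{-m}$.

(a) The first claim follows from Lemma 4(b) and (26). The second holds because every leaf has $\ell_\lambda\le2^n\ell_*$.

(b) Put $y_j=\log(\ell_{m+j}/\ell_*)$, so that $y_j\le j$. We replace the increments of $y_j$ by those of a binomial walk one at a time, as in Lindeberg's method.

By Lemma 4(b) and (5), the rate of a leaf at exponent $2^x\ell_*$ lies between $I_\lambda\psi_1(y_n-x)$ and $I_\lambda\psi_2(y_n-x)$, where
$$\psi_1(v)=(1-C2^{-v/2})^+,\qquad\psi_2(v)=\min(1,v^+),$$
and $C\ge1$ is absolute. Let $\psi$ be either function. It is Lipschitz, $|\psi(v)-\mathbf 1_{v\ge0}|\lesssim2^{-|v|/2}$, and $|\psi'(v)|\lesssim2^{-|v|/2}$ almost everywhere. It suffices to prove that
$$\left|\mathbb E[I_\lambda\psi(y_n-x)]-I_0Q_n(x)\right|\lesssim I_0\,p_n(x).\tag{27}$$

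Let $\beta=x/n\in[0.49,0.51]$, and let $\pi_j$ be the binomial probability mass function with parameters $j$ and $\beta$. Stirling's formula gives $\pi_n(x)\gtrsim n^{-1/2}$ and $\pi_{n-j}(i)\lesssim(n-j+1)^{-1/2}$. Since $51/49<2^{1/16}$ and $n\le(j+1)(n-j+1)$,
$$\frac{p_{n-j}(i)}{p_n(x)}=\frac{\pi_{n-j}(i)}{\pi_n(x)}\left(\frac\beta{1-\beta}\right)^{x-i}(2-2\beta)^j\lesssim\sqrt{j+1}\,(1.02)^j\,2^{|i-x|/16}.$$
Define $F_j(y)=\mathbb E\,\psi(y+S_{n-j}-x)$. Summing over $i$ gives
$$|F_j'(y)|\lesssim\sqrt{j+1}\,(1.02)^j\,2^{|y|/16}p_n(x),\qquad|F_0(0)-Q_n(x)|\lesssim p_n(x).\tag{28}$$

Consider a node at depth $m+j$, where $j<n$, with parameters $I,\epsilon,\ell,y$. Let $y^-$ be the value of $y_{j+1}$ at its minus child. We have $F_j(y)=\frac12[F_{j+1}(y)+F_{j+1}(y+1)]$. So the conditional mean increment of the process $I_{m+j}F_j(y_j)$ is
$$\frac\epsilon2\left[F_{j+1}(y+1)-F_{j+1}(y)\right]-\frac{I-\epsilon}2\left[F_{j+1}(y)-F_{j+1}(y^-)\right].$$
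For $v\in[y^-,y+1]$, (15) gives
$$2^{|v|}\le\max(2^{j+1},\ \ell_*/\ell^-)\lesssim2^j\ell_*\max(1,\ell^{-2}).$$
By (2), (10) and (15), the quantity $\epsilon+I(y-y^-)$ is $\lesssim1/\ell$ for $\ell\ge2$, and $\lesssim\ell\log(4/\ell)$ for $\ell<2$. As $1.02\cdot2^{1/16}<1.1$, (28) bounds the absolute value of the increment by a constant times
$$(1.1)^j\,\ell_*^{1/16}\,u(\ell)\,p_n(x).$$
By (26), $\ell_*>1/2$ and $1.1\gamma<1$, the expectations of these bounds sum to $\lesssim I_0p_n(x)$.

It remains to treat the initial value of the process. If $m=0$, then $y_0=0$. If $m\ge1$, then $|y_0|\le\log(1/\ell_m)$, and (28) gives
$$I_m|F_0(y_0)-F_0(0)|\lesssim\ell_m^{15/16}\log(1/\ell_m)\,p_n(x)\lesssim u(\ell_m)\,p_n(x).$$
By (26), the mean of this is $\lesssim I_0p_n(x)$. Since $\mathbb E\,I_m=I_0$, the second estimate in (28) completes the proof of (27).

(c) With probability $2^{-m-5}\asymp I_0$, the first $m+5$ steps are plus steps. Condition on this event, and let $S_j$ count the plus steps among the next $j$ steps. By (15),
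$$\ell_\lambda\ge2^{S_{n-5}}\Big(32\ell_*-\sum_{0\le j<n-5}2^{-S_j}\Big).$$
The sum has mean at most $\sum_j(3/4)^j=4$, so it is at most 8 with probability at least $1/2$. This event and the event $\{S_{n-5}\ge x+K'\}$ are both increasing in the independent plus indicators. Such events are positively correlated by Harris's inequality [18]. Their intersection therefore has probability at least $Q_n(x+K'+5)/2$.

On the intersection, $\ell_\lambda\ge\max(8,\,2^{x+K'}\ell_*)$. For a sufficiently large absolute integer $K'$, Lemma 4(b) shows that the leaf has rate at least $1/4$ at exponent $2^x\ell_*$. This proves (c).

(d) Let $S_n$ count the plus steps among the last $n$ steps. A leaf of positive rate has $2^x\ell_*<\ell_\lambda\le2^{S_n}\ell_m$, so $S_n\ge x+\log(\ell_*/\ell_m)$. Given the first $m$ steps, this has probability at most $(\ell_m/\ell_*)^aQ_n(x)$. Now use (25) and $I_0\asymp2^{-m}$. ∎
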